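# The Approximation Threshold of Deterministic Epistemic MDPs with Entropy Reward Is log n / log log\* n under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In a purely epistemic Markov decision process (EMDP), actions only bring information about a fixed hidden state. We study explicitly given EMDPs with deterministic observations, no action costs and the entropy reward, where the task is to gain as much information as possible within the horizon. For $n$ states and $q$ possible observations, let

$$\theta(n,q)=\frac{\log n}{\log\left(2+\log^* n+\log n/\log q\right)}.$$

We first show that the greedy entropy policy has approximation ratio $O(\theta)$ for every prior. We then show that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $o(\theta)$, even for uniform priors. The threshold is thus $\log n/\log\log n$ for yes/no actions and $\log n/\log\log^* n$ for unrestricted observations. In the latter case a much longer horizon does not remove the difficulty. Under ETH, for every fixed $L$, no polynomial-time algorithm gains a constant fraction of the optimum even with $\log n/\log^{(L)}n$ times as many steps, where $\log^{(L)}$ is the $L$-fold logarithm.

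## Introduction

An agent that diagnoses a fault or queries a database leaves the world unchanged, and only has to decide what to ask next. Sabbadin, Lang and Ravoanjanahary (2007) formalized such tasks as EMDPs. They showed that policy existence is NP-complete when observations are deterministic (D-EMDP). From a set cover reduction with goal sets and action costs, they concluded that the optimization problem is not in APX. They also listed entropy among their reward functions, and closed by proposing the study of entropy-based heuristics.

This leaves two related questions. How far beyond constant factors does the inapproximability go? And how good is the entropy heuristic compared with other efficient algorithms? We answer both for D-EMDPs with the entropy reward and no action costs. The best previous guarantee that we know of for this problem is logarithmic in the number $n$ of states (Chen *et al.* 2015).

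We first show that the logarithm is not the right answer. For every prior, the greedy policy has ratio $O(\log n/\log\log^* n)$, and an example shows that this is tight for that policy. We then show that, under ETH, no polynomial-time algorithm has a ratio of smaller order. The upper bound and the hardness result extend, and still match, for every number of observations between $2$ and $n$. The reduction is deterministic and does not use the PCP theorem. Finally, for unrestricted observations and again under ETH, we show that the problem remains hard when the algorithm may exceed the horizon by a nearly logarithmic factor.

## Deterministic EMDP with entropy reward

### Definition

Logarithms are in base 2, and $\log^* n$ is the least $i$ such that $\log^{(i)}n\le 1$. We write $h$ for the Shannon entropy of a distribution or a random variable.

An instance consists of:

- finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, with $n=|\mathcal S|\ge2$ and $q=|\mathcal O|\ge 2$;
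- an observation function $O:\mathcal S\times\mathcal A\to\mathcal O$, listed in full;
- a rational prior $b_0$ on $\mathcal S$ and a horizon $H\ge1$.

A *policy* is a decision tree whose internal nodes carry actions and whose edges carry observations. It stops wherever it is unspecified. Its *depth* is the largest number of actions on a branch, and its *transcript* is the sequence of observations it receives. Repeating an action brings nothing new, so we assume that no action occurs twice on a branch.

Actions are free, and stopping in belief state $b$ earns $h(b_0)-h(b)$. This is the entropy reward of Sabbadin *et al.*, shifted by a constant so that doing nothing has value 0. The transcript is a function of the state, so the expected reward equals the entropy of the transcript.

For any belief state $b$, let $V^\delta(b)$ be the entropy of the transcript of policy $\delta$ when the state is drawn from $b$. Let $V_H(b)$ be its maximum over policies of depth at most $H$. An algorithm has *ratio* $f$ if it returns such a policy with $V^\delta(b_0)\ge V_H(b_0)/f$.

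### The greedy policy

Let $g(b)=V_1(b)$. In belief state $b$, the *greedy policy* performs an action whose observation has entropy $g(b)$, and it stops if $g(b)=0$. Let $b_t$ be its belief state after $t$ steps and $G_t$ the value of these $t$ steps. By the chain rule,

$$G_{t+1}-G_t=E[g(b_t)].\tag{1}$$

The greedy tree has fewer than $n$ internal nodes. Choosing actions of entropy at least $g(b)/2$ only changes the constants below, so approximate arithmetic suffices and the running time is polynomial.

### The complexity assumption

Our hardness results use the following assumption.

> **(A)** There is no constant $a$ such that, for every fixed $k$, $k$-CLIQUE on $N$-vertex graphs can be decided in time $O(N^a)$.

This is the nonuniform form of FPT $\ne$ W[1]. It follows from ETH (Impagliazzo & Paturi 2001; Chen *et al.* 2006).

## Performance of the greedy policy

We compare $V_H(b)$ with $g(b)$ in two ways. In both lemmas, probabilities are taken under $b$, without conditioning on earlier observations, and $g$ stands for $g(b)$.

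**Lemma 1** *For every $H\ge2$ and every $b$,*

$$V_H(b)\le Hg\left(1+\frac{2\min\{\log n,\ H\log q\}}{\log H}\right).$$

**Proof** For each action $a$, fix a most likely observation and call it *usual*. Let $\varepsilon_a$ be the probability of an unusual observation. Each unusual observation has probability at most $\min\{\varepsilon_a,1/2\}$. Hence $g\ge\varepsilon_a$ and $g\ge\varepsilon_a\log(1/\varepsilon_a)$.

Given $\delta$ of depth at most $H$, consider the branch on which all observations are usual. Let $Z$ be the tuple of observations that the actions of this branch give in the true state. Then $h(Z)\le Hg$. Let $\pi$ be the probability that some entry of $Z$ is unusual. If none is, the transcript is determined. In any case it takes at most $\min\{n,q^H\}$ values. Therefore

$$V^\delta(b)\le Hg+\pi\min\{\log n,H\log q\}.$$

It remains to show that $\pi\le 2Hg/\log H$. If every $\varepsilon_a\le H^{-1/2}$, then every $\varepsilon_a\le2g/\log H$, and a union bound applies. Otherwise $g>H^{-1/2}$, so $2Hg/\log H\ge2\sqrt H/\log H\ge1$. □

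**Lemma 2** *Let $\lambda=\log^*n$. If $n$ is large enough and $H\le\sqrt\lambda$, then $V_H(b)\le 2g\log n/\lambda$ for every $b$.*

**Proof** Put $D_1=1$, $x_t=\lambda HD_t$ and $D_{t+1}=D_t2^{x_t}$. Fix $\delta$ of depth at most $H$. Call an observation of the $t$-th action on a branch *common* if its probability is at least $2^{-x_t}$. Such an action has at most $2^{x_t}$ common observations. By Markov's inequality applied to $\log(1/\text{probability})$, it gives an uncommon one with probability at most $g/x_t$.

Call a node *regular* if all observations leading to it are common. At most $D_t$ regular nodes carry a $t$-th action. Let $Z$ be the tuple of observations that the actions at all regular nodes give in the true state. Then $h(Z)\le HD_Hg\le x_Hg$. Some entry of $Z$ is uncommon with probability at most $\sum_{t\le H}D_tg/x_t=g/\lambda$, and otherwise $Z$ determines the transcript. Thus

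$$V^\delta(b)\le x_Hg+(g/\lambda)\log n.$$

Now $x_1\le\lambda^2$ and $x_{t+1}=x_t2^{x_t}\le2^{2^{x_t}}$. For large $n$ this gives

$$\log^*x_H\le\log^*(\lambda^2)+2\sqrt\lambda<\lambda-2=\log^*(\log\log n).$$

Hence $x_H<\log\log n\le\log n/\lambda$. □

**Proposition 1** *There is an absolute constant $C$ such that, for every instance and every $T$, with $\theta=\theta(n,q)$,*

$$G_T\ge\left(1-e^{-T/(CH\theta)}\right)V_H(b_0).$$

*In particular, the greedy policy has ratio $O(\theta)$. It gains a fraction $1-\epsilon$ of $V_H(b_0)$ within $\lceil CH\theta\ln(1/\epsilon)\rceil$ steps.*

**Proof** We claim that, for a suitable $C$,

$$V_H(b)\le CH\theta\, g(b)\quad\text{for all }b.\tag{2}$$

Since $\theta$ is bounded away from 0, we may take $C\theta\ge1$, which settles $H=1$. Lemma 1 settles bounded $n$. Otherwise let $u=\max\{\log^*n,\log n/\log q\}$, so that $\log n/\log u=O(\theta)$. There are three cases.

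- If $H\ge\sqrt u$, Lemma 1 gives $V_H(b)\le Hg(1+4\log n/\log u)$.
- If $H<\sqrt u$ and $u=\log n/\log q$, Lemma 1 gives $V_H(b)\le Hg(1+2\log n/\sqrt u)$.
- If $H<\sqrt u$ and $u=\log^*n$, Lemma 2 gives $V_H(b)\le2g\log n/u$.

This proves (2).

The entropy of an optimal policy's transcript is at most $G_t$ plus its conditional entropy given the first $t$ greedy observations. By (1) and (2),

$$V_H(b_0)-G_t\le E[V_H(b_t)]\le CH\theta\,(G_{t+1}-G_t).$$

By induction, $V_H(b_0)-G_T\le(1-1/(CH\theta))^T\,V_H(b_0)$. For $T=H$, use $1-e^{-x}\ge x/2$ on $[0,1]$. □

The factor $\log\log^*n$ is not an artefact of the proof. The following sequence is used to show this, both here and in the next section.

**Definition 1 (ladder)** *Starting from an integer $m>128$, apply $\ell\mapsto\lceil12\log\ell\rceil$ until the value is at most 128. The* ladder *of $m$ lists the values in increasing order, $\ell_1<\dots<\ell_{L+1}=m$.*

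The entries are distinct integers, and

$$85\le\ell_1\le128,\qquad 2^{\ell_{j-1}}\ge\ell_j^{12},\qquad\sum_j\ell_j^{-2}\le\frac1{84}.\tag{3}$$

Also $L=\Theta(\log^*m)$, because one application of the map gives at least $\log\ell$, while two give at most $\log\ell$ for large $\ell$.

**Example 1** Take the ladder of a large $m$ and let $H=4(L+1)$. A state consists of words $\kappa_j\in\{0,1\}^{\ell_j}$ for $j\le L+1$ and numbers $U_t,U'_t\in\{1,\dots,H\}$ for $t\le H$. The prior is uniform, and $\log n=\Theta(m)$. Action $(j,x,t)$ returns $\kappa_j$ if $U_t\le\ell_j^3$ and $x=\kappa_{j-1}$, and a blank otherwise. For $j=1$ there is no $x$. There are also $H$ *decoy* actions, the $t$-th of which reports whether $U'_t\le\gamma$, for a large constant $\gamma$.

Consider reading $\kappa_1,\kappa_2,\dots$ in turn, using $U_t$ at step $t$. With an unlimited supply of the $U_t$, this would take at most $\sum_j(1+H/\ell_j^3)<H/2$ steps in expectation. So it reaches $\kappa_{L+1}$ within $H$ steps with probability at least $1/2$. Each successful transcript has probability at most $2^{-m}$, hence $V_H(b_0)\ge m/2$.

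By (3), action $(j,x,t)$ is non-blank with a probability $p$ satisfying $p\ell_j\le2^{28}/H$. Its entropy is therefore $O(\log H/H)$. For a large enough $\gamma$ and all large $m$, a decoy has greater entropy. The decoys are independent of each other and of the other actions, so the greedy policy performs only decoys and gains $O(\log H)$. Its ratio is $\Omega(\log n/\log\log^*n)$.

## Hardness of approximation

A better algorithm would simply ignore the decoys of Example 1. To defeat every efficient algorithm, we hide each word $\kappa_j$ behind a *gate* that can be opened quickly only with a clique. The length of the words handled by a gate must not be tied to the size of the graph, since the first gate may leak only a few bits.

Fix $k\ge3$, and put $K=\binom k2$ and $J=k+K$. Enumerate the pairs $1\le\alpha<\beta\le k$ as $(\alpha_i,\beta_i)$ for $1\le i\le K$. Let $\mathcal G$ be a simple graph on $N$ vertices and let $m=\lceil\log N\rceil$. Throughout, $N$ is large enough in terms of the fixed parameters.

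### Gates

**Definition 2 (gate)** *A gate of width $\ell$ consists of the following cells, each holding $\ell$ bits:*

- *a* fingerprint *$\varphi(v)$ for each vertex $v$;*
- *a* ticket *$\tau(c,i)$ for each $c\in(\{0,1\}^\ell)^k$ and $1\le i<K$;*
- *a* key *$\kappa$.*

*By convention, $\tau(c,0)=0^\ell$ and $\tau(c,K)=\kappa$ for all $c$. There are two kinds of* requests:

- *$\mathrm{print}(v)$ is always accepted and returns $\varphi(v)$.*
- *$\mathrm{check}(c,i,x,u,v)$ exists for $1\le i\le K$, $x\in\{0,1\}^\ell$ and adjacent vertices $u,v$. It is accepted if $x=\tau(c,i-1)$, $\varphi(u)=c_{\alpha_i}$ and $\varphi(v)=c_{\beta_i}$, and it then returns $\tau(c,i)$. Otherwise it is refused.*

If $v_1,\dots,v_k$ form a clique, the key can be obtained with $J$ requests, all accepted. First print the $k$ fingerprints to obtain $c$. Then perform the $K$ checks in order, each with the ticket returned by the previous one. We call this *opening* the gate.

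A *guess* submits a word and is told whether it equals $\kappa$. A *move* is a request or a guess.

**Lemma 3** *Suppose that $\mathcal G$ has no $k$-clique and that the cells are independent and uniform. For any adaptive strategy, the probability that one of its first $r$ moves is a correct guess is at most $2r^22^{-\ell}$.*

**Proof** The first $r$ moves name at most $2r$ vertices. No answer depends on $\varphi(v)$ before $v$ is named. Hence the fingerprints of the named vertices, in order of first appearance, are independent and uniform. Two of them collide with probability at most $\binom{2r}{2}2^{-\ell}$.

A guess presents a value for the cell $\kappa$, and a check with $i\ge2$ presents a value for the cell $\tau(c,i-1)$. Call such a move *premature* if no earlier request has returned that cell. Call it a *forgery* if it is premature and the value is right. Consider the modified game in which every premature move is answered negatively. In that game, a ticket or key that has not been returned is uniform given the history, so each move is a forgery with probability at most $2^{-\ell}$. The moves of the two games agree up to and including the first forgery. So the original game has a forgery among its first $r$ moves with probability at most $r2^{-\ell}$.

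The two bounds sum to $2r^22^{-\ell}$. Suppose a correct guess occurs with no collision and no forgery. Then $\kappa$ was returned by an accepted check with parameters $(c,K)$, for some $c$. Its ticket was returned by an accepted check with parameters $(c,K-1)$, and so on. Thus for every $i$ there are adjacent named vertices with fingerprints $c_{\alpha_i}$ and $c_{\beta_i}$. As there is no collision, each $c_\alpha$ is the fingerprint of exactly one named vertex. These $k$ vertices are pairwise adjacent, a contradiction. □

### From tables to states

We store all cells in a *table* $z\in\{0,1\}^M$. Taking every table as a state would make the instance exponentially large, so we use a small-bias family of tables instead.

A *subcube* is a possibly empty set of tables obtained by prescribing some bits. An action is *simple* if it returns 0 outside some subcube, and inside it returns a fixed list of bits of $z$, read as an integer and XORed with a constant.

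Suppose that $M\le2^{dm}$ for an integer $d$, and let $\mathbb F$ be the field with $2^{(d+90)m}$ elements. Following Alon *et al.* (1992), take $\mathcal S=\mathbb F^2$ with the uniform prior. State $(s_1,s_2)$ receives the table with bits $z_i=\langle s_1^i,s_2\rangle$ for $0\le i<M$, where the inner product is over $\mathbb F_2$. Thus

$$\log n=2(d+90)m.$$

A nonempty parity of bits of $z$ equals $\langle P(s_1),s_2\rangle$ for a nonzero polynomial $P$ of degree less than $M$. Its bias is $\Pr[P(s_1)=0]\le2^{-90m}$.

We call this distribution of tables *real*, and the uniform distribution on $\{0,1\}^M$ *ideal*. The value $V^\delta(b_0)$ always refers to the real distribution.

**Lemma 4** *Let all actions be simple, and let $\delta$ have depth at most $32m$.*

*(a) If the transcripts of $\delta$ have a prefix code of ideal expected length at most $\Lambda$, then $V^\delta(b_0)\le1+2(d+90)(\Lambda+1)$.*

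*(b) Suppose that some set of at most $2^{34m}$ transcripts has total ideal probability at least $3/4$, and that each of its members has ideal probability at most $2^{-m}$. Then $V^\delta(b_0)\ge(m-1)/2$.*

**Proof** For a real function $f$ on tables, let $\|f\|$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and it is at most 1 for the indicator of a subcube. The real and ideal expectations of $f$ differ by at most $2^{-90m}\|f\|$.

For a simple action, each nonzero observation defines a subcube. The observation 0 has indicator $1-\mathbf 1_Q+\mathbf 1_{Q'}$ for two subcubes $Q,Q'$. The indicator of a transcript thus has norm at most $3^{32m}\le2^{51m}$, so its real and ideal probabilities differ by at most $2^{-39m}$.

(a) Let $Z$ be the minimum of $m$ and the codeword length. The quantity $m-Z$ lies in $[0,m]$ and is nonzero for fewer than $2^m$ transcripts. Hence the real expectation of $Z$ is at most $\Lambda+m2^m2^{-39m}\le\Lambda+1$. Encode a real transcript by a flag bit, followed by its codeword if that is shorter than $m$, and otherwise by a state that produces it. This prefix code has length at most $1+(\log n/m)Z$. Entropy is at most expected code length, which gives the bound.

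(b) The set has real probability at least $3/4-2^{-5m}\ge1/2$, and each member has real probability at most $2^{1-m}$. Its members therefore contribute at least $(m-1)/2$ to the entropy. □

### The reduction

Let $q(n)$ be an integer function with $2\le q(n)\le n$, computable in time polynomial in $n$.

**Definition 3** *The instance $\mathcal P_{\mathcal G}$ uses the state space above with $d=3$, so that $n=2^{186m}$. Its observations are $0,\dots,q(n)-1$. Let $w=\lfloor\log q(n)\rfloor$, and let $\ell_1,\dots,\ell_{L+1}$ be the ladder of $m$.*

- *For each $j\le L$ there is a gate $\Gamma_j$ of width $\ell_j$, with key $\kappa_j$. Its requests have* level *$j$.*
- *Level $L+1$ has a single request, always accepted, which returns an $m$-bit cell called the* treasure.
- *A word returned at level $j$ is cut into $\lceil\ell_j/w\rceil$ nonempty* blocks *of at most $w$ bits.*
- *The horizon is $H=16B$, where $B=\lceil m/w\rceil+J\sum_{j\le L}\lceil\ell_j/w\rceil$.*
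- *Let $\mu_j=J\ell_j^3$, and let $\rho_j$ be the largest of $1,\frac12,\frac14,\dots$ that is at most $\mu_j/H$.*
- *An action of level $j$ consists of a request of level $j$, a word $x\in\{0,1\}^{\ell_{j-1}}$ (absent if $j=1$), a block number, a mask $y\in\{0,1\}$ and a copy number in $\{1,\dots,H\}$.*
- *Each action of level $j$ owns $\log(1/\rho_j)$ private bits of the table. It is* live *if they are all zero.*
- *If the action is live, $x=\kappa_{j-1}$ (when $j>1$) and the request is accepted, the observation is the chosen block of the returned word, XORed with $y$. Otherwise it is 0.*

All actions are simple. Since $2^{\ell_L}\le2m^{12}$, the numbers of actions and of table bits are at most $N^2m^{O(k)}\le2^{3m}$. The instance can thus be built in time $N^{O(1)}$, with an exponent independent of $k$.

Moreover $J\sum_{j\le L}\ell_j\le m$ for large $N$, which gives

$$H\le32m\qquad\text{and}\qquad H=O_k\left(\log^*n+\log n/\log q(n)\right).\tag{4}$$

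**Lemma 5** *If $\mathcal G$ has a $k$-clique, then $V_H(b_0)\ge(m-1)/2$ in $\mathcal P_{\mathcal G}$. Otherwise $V_H(b_0)=O(J^3\log H)$.*

**Proof** *Suppose there is a clique.* The policy opens $\Gamma_1,\dots,\Gamma_L$ in order and then requests the treasure, always presenting the key of the previous level. This requires reading $B$ blocks. To read a block, it alternates the two masks until a nonzero observation appears, which reveals the block. It uses copy number $t$ at step $t$, and gives up after $H$ steps.

Under the ideal distribution, each step of level $j$ is live with probability $\rho_j$, independently of the past. At least one of the two masks gives a nonzero observation when live. Without the time limit, a block would therefore take at most $2/\rho_j\le2+4H/\mu_j$ steps in expectation. At most $J\ell_j$ blocks are read at level $j$, so by (3) the expected total is at most

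$$2B+4H\sum_j\ell_j^{-2}\le H/8+H/21<H/4.$$

By Markov's inequality, the policy reads the treasure with ideal probability at least $3/4$.

A successful transcript determines the treasure, so its ideal probability is at most $2^{-m}$. It is in turn determined by its set of nonzero steps and by the at most $2m$ bits read. Hence there are at most $2^{H+2m}\le2^{34m}$ successful transcripts, and Lemma 4(b) applies.

*Suppose there is no clique.* Fix a policy of depth at most $H$ and work with the ideal distribution. No action is repeated, so we can generate the run as follows. Draw independent uniform $U_1,\dots,U_H\in[0,1]$, independently of all cells, and let step $t$ be live if $U_t\le\rho_j$, where $j$ is its level. Put $X_j=|\{t:U_t\le\rho_j\}|$. This variable is binomial with mean at most $\mu_j$, so

$$E[X_j^3]\le\mu_j^3+3\mu_j^2+\mu_j\le5\mu_j^3.$$

Let $Y_j$ be the number of nonzero observations of level $j$. Then $Y_j\le X_j$, and in particular $E[Y_1]\le J\ell_1^3$.

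For $j\ge2$, condition on $U_1,\dots,U_H$ and on all cells outside $\Gamma_{j-1}$. The policy becomes a strategy against $\Gamma_{j-1}$. A live step of level $j-1$ is simulated by one request, a live step of level $j$ by one guess, and no other step depends on this gate. Since $\rho_{j-1}\le\rho_j$, the strategy makes at most $X_j$ moves. If $Y_j>0$, one of them is a correct guess. Lemma 3 and (3) now give

$$E[Y_j]\le E\left[X_j\cdot2X_j^2\,2^{-\ell_{j-1}}\right]\le10\mu_j^3\,\ell_j^{-12}=10J^3\ell_j^{-3}.$$

Encode the transcript by listing its nonzero steps in order. For each, write a bit 1, the step number in $\lceil\log H\rceil$ bits, and the observation in $\ell_j$ bits. The decoder knows the level $j$ from the policy and the earlier observations. End the list with a bit 0. This is a prefix code, and an entry of level $j$ takes at most $2+\log H+\ell_j\le\ell_j\log H$ bits. The expected length is therefore at most

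$$1+\Big(J\ell_1^4+10J^3\sum_{j\ge2}\ell_j^{-2}\Big)\log H=O(J^3\log H).$$

Lemma 4(a) completes the proof. □

**Proposition 2** *Assume (A), and let $q(n)$ be as above. No polynomial-time algorithm has ratio $o(\theta(n,q(n)))$ on instances with $n$ states, $q(n)$ observations and a uniform prior.*

**Proof** Suppose such an algorithm exists. Fix $k$ and run it on $\mathcal P_{\mathcal G}$. Write $\sigma=2+\log^*n+\log n/\log q(n)$, so that $\theta=\log n/\log\sigma$.

If $\mathcal G$ has no $k$-clique, Lemma 5 and (4) show that the returned policy has value at most $C_k\log\sigma$, for a constant $C_k$. If $\mathcal G$ has one, the optimum is $\Omega(\log n)$, so the returned policy has value $\omega(\log\sigma)$. This exceeds $C_k\log\sigma+3$ once $N\ge N_0(k)$.

The value of a given policy can be computed to within 1 in polynomial time, by running the policy in every state. Graphs with fewer than $N_0(k)$ vertices are solved by exhaustive search. This decides $k$-CLIQUE in time $O(N^a)$ with $a$ independent of $k$, contradicting (A). □

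Propositions 1 and 2, with $q(n)=2$ and $q(n)=n$, give the following.

**Corollary 1** *Assume (A), for instance ETH. For D-EMDPs with entropy reward and no action costs, the polynomial-time approximation threshold is $\log n/\log\log n$ with two observations, and $\log n/\log\log^*n$ with unrestricted observations. In each case the greedy policy has a ratio of this order, and no polynomial-time algorithm has a ratio of smaller order.*

## Hardness with an extended horizon

In $\mathcal P_{\mathcal G}$, an agent with extra time can find a short key by trial and error and then reuse it. We prevent this by giving every request its own key. The number $L\ge1$ of gate levels is now a constant.

**Definition 4** *Put $\ell_{L+1}=m$ and $\ell_j=\lceil12\log\ell_{j+1}\rceil$ for $j=L,\dots,1$. The instance $\mathcal P'_{\mathcal G}$ uses the state space above with $d=2L+1$, and observations $0,\dots,2^m-1$.*

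- *Level $L+1$ has a single request, which returns an $m$-bit treasure.*
- *Each request $e$ of level $j\ge2$ owns a separate gate $\Gamma_e$ of width $\ell_{j-1}$. The requests to $\Gamma_e$ have level $j-1$.*
- *A request of level 1 is itself an action. Its observation is the returned word, or 0 if it is refused.*
- *For $e$ of level $j\ge2$ and $x\in\{0,1\}^{\ell_{j-1}}$ there is an action $(e,x)$ of level $j$. Its observation is the word returned by $e$ if $x$ is the key of $\Gamma_e$ and $e$ is accepted, and 0 otherwise.*
- *The horizon is $H=(J+1)^L$.*

All actions are simple. There are at most $N^{2L}m^{O(kL)}\le2^{dm}$ actions and table bits. The construction takes time $N^{O(L)}$, with an exponent independent of $k$.

**Lemma 6** *If $\mathcal G$ has a $k$-clique, then $V_H(b_0)\ge(m-1)/2$ in $\mathcal P'_{\mathcal G}$. Otherwise, for $1\le T\le m$, every policy of depth at most $T$ has value $O_L(T\log^{(L+1)}n)$.*

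**Proof** *Suppose there is a clique.* To perform a request $e$ of level $j\ge2$, open $\Gamma_e$ recursively and then use its key. By induction this takes at most $(J+1)^{j-1}$ steps, so the treasure is always read within the horizon. There are at most $2^{m+H\ell_L}\le2^{2m}$ transcripts, and each determines the treasure. Lemma 4(b) applies.

*Suppose there is no clique,* and work with the ideal distribution. Encode each step by one bit saying whether the observation is nonzero, followed in that case by its $\ell_j$ bits. This is a prefix code. The flag bits and the observations of level 1 take at most $T(1+\ell_1)$ bits.

Let $e$ be a request of level $j\ge2$. Say that a step *touches* $\Gamma_e$ if it is an action $(e,x)$ or if its request is addressed to $\Gamma_e$. Let $t_e$ be the number of such steps. A step touches at most two gates, so $\sum_et_e\le2T$.

Let $W_e$ be the number of bits spent on nonzero observations of the actions $(e,x)$. Only one $x$ is the key and no action is repeated, so $W_e\le\ell_j$. Let $F_e$ be the event that one of the first $\ell_j$ steps touching $\Gamma_e$ is an action $(e,x)$ with the right key. If $W_e>0$ and $F_e$ fails, then $t_e>\ell_j$. Hence

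$$W_e\le t_e+\ell_j\mathbf 1_{F_e}.$$

Condition on all cells outside $\Gamma_e$. This determines whether $t_e\ge1$, and turns the policy into a strategy against $\Gamma_e$ with one move per touching step. By Lemma 3,

$$\Pr[F_e]\le2\ell_j^2\,\ell_j^{-12}\Pr[t_e\ge1]\le E[t_e]/\ell_j.$$

So $E[W_e]\le2E[t_e]$, and the expected code length is at most $T(\ell_1+5)$. Since $\ell_1=O_L(\log^{(L+1)}n)$, Lemma 4(a) gives the claim. □

**Proposition 3** *Assume (A), and fix $L\ge1$ and $\eta>0$. No polynomial-time algorithm returns, for all instances with a uniform prior and large enough $n$, a policy of depth at most $H\log n/\log^{(L)}n$ and value at least $\eta V_H(b_0)$.*

**Proof** Fix $k$ and run such an algorithm on $\mathcal P'_{\mathcal G}$. Here $H$ is a constant and $\log n=\Theta(m)$, so the permitted depth is at most $m$ for large $N$. By Lemma 6, the returned policy has value at least $\eta(m-1)/2$ if there is a $k$-clique. If there is none, its value is

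$$O_{k,L}\left(m\,\log^{(L+1)}n\,/\log^{(L)}n\right)=o(m).$$

As in Proposition 2, this contradicts (A). □

## Concluding remarks

For the entropy reward without action costs, we have determined under ETH how far the inapproximability of D-EMDPs extends. The entropy heuristic suggested by Sabbadin *et al.* (2007) has a ratio of the best possible order among polynomial-time algorithms.

The closest earlier work is that of Chen *et al.* (2015). They bound the performance of the greedy policy for noisy tests under a separability condition. For noiseless tests, their bound gives a ratio $O(\log n)$ up to a small additive term. Cuong, Lee and Ye (2014) showed that the greedy policy has no constant ratio. Proposition 1 and Example 1 give its exact order in the deterministic case, and Proposition 2 extends the lower bound from that policy to all polynomial-time algorithms. The nonadaptive problem behaves quite differently: there, greedy selection gains a fraction $1-1/e$ of the optimum (Krause & Guestrin 2005).

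Several ingredients are borrowed. Following the most likely answers, as in Lemma 1, is standard in the analysis of greedy decision trees (see Dasgupta 2004). Small-bias spaces are due to Naor and Naor (1993), and their use against functions of small Fourier norm goes back to Kushilevitz and Mansour (1993). The tickets adapt a cryptographic device, in which a stateless oracle has its user carry an authenticated copy of its state (see Goyal *et al.* 2010). Randomized equality tests were used for parameterized inapproximability by Karthik, Laekhanukit and Manurangsi (2019).

The threshold $\log n/\log\log^*n$ is unlikely to follow from an NP-hardness reduction. Lemma 1 and the proof of Proposition 1 give the greedy policy a ratio $O(1+\log n/\log H)$ for $H\ge2$. Using backwards induction instead when $H\le\log\log n$ yields the ratio $O(\log n/\log\log\log n)$ in time $I^{O(\log\log I)}$, where $I$ is the input size. NP-hardness at the threshold would place all of NP within that time bound.

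Our upper bound does not cover other rewards or positive action costs. A small gap also remains for extended horizons. To gain a constant fraction of the optimum, a factor $O(\log n/\log\log^*n)$ more steps suffices, while under (A) a factor $\log n/\log^{(L)}n$ does not, for any fixed $L$. We leave the exact order of this factor open.
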